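\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{The Exact Worst-Case Value of Targeting Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much targeting data can be worth to an advertiser in a second price auction. Bhawalkar, Hummel and Vassilvitskii bounded the value of a binary signal in terms of its quality, the advertiser's range of values, and the largest density of the highest competing bid. They assumed two user types and independent private values. We replace their bound by the exact worst case and remove both assumptions. Our formula covers any finite set of types, any finite data source, and any limit on the ratio between the competing bid densities of different types, provided that the signal and the competing bid are independent given the type. It depends on the source only through a quality curve, and for each such curve it is attained by some source, always in the same market. The worst-case value of a weak binary signal is quadratic in its edge over a coin flip under private values, but linear as soon as any correlation is allowed. We also give bounds for an advertiser who has a budget, already owns other data, or is choosing between two binary signals.
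\end{abstract}

\section{Introduction}

An advertiser who is offered an audience segment has to decide what it is worth before she has used it. Consider a bicycle shop that is offered a list of likely cyclists. The shop can audit the accuracy of the list, and such audits often find it low \cite{NTW}. It is harder to learn how common cyclists are in the traffic and what the other bidders pay for them. Some of those bidders may already recognize cyclists, in which case the cheap impressions are the ones the shop does not want. Above what price can the shop reject the list without settling these questions?

Bhawalkar, Hummel and Vassilvitskii \cite{BHV} gave the first answer. Suppose there are two user types whose values differ by $\Delta$, and that the highest competing bid is independent of the type and has density at most $\bar f$. Their Theorem 5.1 states that, for every prior, a signal that is correct with probability $q$ is worth at most
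\begin{equation}\label{e:old}
\bar f\Delta^2\Big(\frac23q^3-\frac12q^2+\frac1{24}\Big)=\bar f\Delta^2\Big(\frac{x^2}{8}+\frac{x^3}{12}\Big),\qquad x=2q-1.
\end{equation}
We find the exact worst case, and we do so in a larger model. There may be any finite number of types, the source may have any finite set of signals, and the competing bid densities of different types may differ by a factor of up to $\kappa\in[1,\infty]$. Signals and competing bids are assumed independent given the type. The results are as follows.

{\em Binary Signals} (Section \ref{sec:binary}). We prove one inequality for two types that strengthens both (\ref{e:old}) and the prior-dependent bound of \cite[Theorem 3.2]{BHV}, and extends both to correlated values.

{\em General Types and Sources} (Section \ref{sec:general}). Our main result, Theorem \ref{t:main}, gives the exact worst case for every $\bar f$, every $\kappa$ and every quality curve of the source. It includes the following closed forms, in which $\eta$ is the largest total variation distance between the signal distributions of two types.
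\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
Source & Market & Largest possible value\\ \hline
quality $q$ & $\kappa=1$, $\bar f\Delta x\le1$ & $\bar f\Delta^2x^2/8$\\
quality $q$ & $\kappa=1$, $\bar f\Delta x\ge1$ & $\Delta x/4-1/(8\bar f)$\\
quality $q$ & any $\kappa$, $\bar f\Delta\le1$ & $\frac18\bar f\Delta^2x\big(1-\frac{4(1-q)}{(1+\kappa)(\kappa q+1-q)}\big)$\\
any & $\kappa=\infty$ & $\frac18\bar f\Delta^2\eta\big(1-(2-e^{1/(\bar f\Delta)})_+^2\big)$
\end{tabular}
\end{center}
The first two rows show that (\ref{e:old}) is never tight for $q>\frac12$, and that it is off by an unbounded factor as $\bar f$ grows. The third shows that for every $\kappa>1$ it fails on sufficiently weak signals.

{\em Budgets} (Section \ref{sec:budget}). The upper bound continues to hold under a limit on expected spending, if bids may be randomized and the density conditions also hold at low prices.

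{\em Multiple Signals} (Section \ref{sec:many}). With two types, we bound the marginal value of a source by a quantity that decays geometrically as conditionally independent signals of fixed quality accumulate. We also improve the bound of \cite[Corollary 5.2]{BHV} on the premium for a more accurate binary signal. Our version holds for all $\kappa$ and is exact when $\bar f\Delta\le1$.

\subsection{Related Work}

The closest work is \cite{BHV}, whose model we use. That paper shows by example that correlated values and budgets can move the value of data in either direction, but its bounds cover neither setting. We know of no later improvement of (\ref{e:old}). Other work on data in ad auctions asks different questions. \cite{Hummel} studies whether an advertiser gains from data that she must share with her rivals, and \cite{AABG,ABM} study auction design when some bidders are better informed than others.

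A second line of work treats general decision problems. \cite{RS} gives conditions under which a small amount of information has no first-order value. \cite{DG} shows that the value is quadratic in the change of beliefs when the optimal action varies smoothly, and linear when the information breaks a tie, with constants that depend on the problem. The first row of our table can also be obtained from the standard curvature argument behind the quadratic case. That argument is unavailable under correlated values, where the optimal bid can jump. For sources with likelihood ratios at most $q/(1-q)$, \cite{Rel} bounds the gain in any bounded decision problem by a quantity linear in $2q-1$. That bound does not reflect the density or the correlation of competing bids.

Our treatment of general sources borrows from statistics and differential privacy. The quality curve is the privacy profile of \cite{BBG}. Replacing a source by one dominating pair of distributions is an idea from \cite{KOV,DRS}, and writing a symmetric pair as a mixture of binary signals is standard in coding theory \cite{RU}. Improving a decision rule one threshold at a time is in the spirit of \cite{Lehmann}. Our contribution is the solution of the extremal problem over priors and competing bids to which these tools lead.

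\section{Preliminaries}

A user has a type $t$ from a finite set, drawn with probability $\pi_t$. The advertiser values type $t$ at $v_t\in[v_L,v_H]$, where $0\le v_L<v_H$. We write $\Delta=v_H-v_L$ and
\[
\pi=\sum_t\pi_t\,\frac{v_t-v_L}{\Delta}.
\]
With two types $H$ and $L$, valued at $v_H$ and $v_L$, this is the prior probability of $H$.

The impression is sold in a second price auction. Given type $t$, the highest competing bid, which we call the price, has density $f_t$. Fix $\bar f\in(0,\infty)$ and $\kappa\in[1,\infty]$. The prior, values and densities form an {\em $(\bar f,\kappa)$-market} if
\begin{equation}\label{e:market}
f_{t'}(p)/\kappa\le f_t(p)\le\bar f\qquad\text{for all $t,t'$ and all }p\in[v_L,v_H].
\end{equation}
Independent private values correspond to $\kappa=1$. We set $1/\infty=0$, so $\kappa=\infty$ allows arbitrary correlation.

A {\em source} $W$ emits a signal $s$ from a finite set with probability $W_t(s)$, independently of the price given the type. The advertiser has quasilinear utility. The value $V$ of the source is her optimal expected payoff when her bid may depend on $s$, minus her optimal expected payoff when it may not. If $\pi\in\{0,1\}$ she knows her value and $V=0$, so we assume $0<\pi<1$ in the proofs.

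The {\em quality curve} of $W$ is
\[
\delta(\gamma)=\max_{t,t'}\sum_s\big(W_t(s)-\gamma W_{t'}(s)\big)_+,\qquad\gamma\ge1,
\]
where $y_+=\max(y,0)$. A source on two types is {\em symmetric} if some relabeling of its signals exchanges $W_H$ and $W_L$. The main example is a {\em binary signal of quality} $q\in[\frac12,1]$, which reports the true type with probability $q$ and the other type otherwise. Its curve is $(q-\gamma(1-q))_+$. Any bundle of conditionally independent binary signals is symmetric.

In all proofs we rescale values and prices so that $[v_L,v_H]$ becomes $[0,1]$. The density bound becomes $M=\bar f\Delta$, and payoffs are divided by $\Delta$. It suffices to consider bids in $[0,1]$, so prices outside this interval contribute a constant, which we omit. If $G_t(p)$ is the probability that the bid exceeds $p$ on type $t$, the payoff is
\begin{equation}\label{e:payoff}
\int_0^1\sum_t\pi_t(v_t-p)f_t(p)G_t(p)\,dp.
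\end{equation}
Optimal deterministic bids exist by continuity, and random bids do no better. Every nonincreasing function from $(0,1)$ to $[0,1]$ is, almost everywhere, the survival function of a random bid.

Our bounds use three auxiliary functions. For $p\ge\frac12$ and $m\in[0,1]$, let
\begin{gather*}
\rho(p)=\max\Big(\frac1\kappa,\frac{1-p}{p}\Big),\qquad
\gamma(p)=\frac{p\rho(p)}{1-p}=\max\Big(1,\frac{p}{\kappa(1-p)}\Big),\\
z(m)=\max\Big\{z\in[\tfrac12,1]:M\int_{1/2}^z(1+\rho(p))\,dp\le m\Big\}.
\end{gather*}

\section{Value of a Single Source}

We first bound the value of a binary signal. We then reduce the general problem to this case and construct a market in which the bound is attained.

\subsection{Binary Signals}\label{sec:binary}

Consider two types and a binary signal of quality $q>\frac12$. Write
\[
x=2q-1,\qquad k=1/\kappa,\qquad a=a(p)=\pi(1-p),\qquad c=c(p)=(1-\pi)p.
\]
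The payoff (\ref{e:payoff}) is $\int_0^1(af_HG_H-cf_LG_L)\,dp$. The following lemma will let us compare an arbitrary prior with the uniform one.

\begin{lemma}\label{l:concave}
Fix $\lambda\in[0,x]$. For $\omega>0$ and $y\ge0$ let
\begin{align*}
E_1(\omega,y)&=(x-\lambda)(1-y)-\frac{\lambda y^2}{\omega+y},\\
E_2(\omega,y)&=x-\lambda+(1-k)(1-q)+\frac{\lambda(1-k)\omega}{1+\omega}-y\Big(q+\frac{k(1-q)}{\omega}\Big).
\end{align*}
Then $\varphi(\omega)=\int_0^1\min(E_1,E_2)_+\,dy$ is concave in $\omega$.
\end{lemma}
\begin{proof}
If $\lambda=x$ then $\varphi=0$, so assume $\lambda<x$. Both functions are strictly decreasing in $y$, with $E_2(\omega,0)\ge E_1(\omega,0)=x-\lambda$ and $E_1(\omega,1)\le0$. For $0<\tau<x-\lambda$, let $y_i(\omega)>0$ solve $E_i(\omega,y_i)=\tau$. Then $y_1<1$ and
\[
\varphi(\omega)=\int_0^{x-\lambda}\min(y_1,y_2)\,d\tau.
\]
It is therefore enough to show that $y_1$ and $y_2$ are concave in $\omega$ for each $\tau$.

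The function $y^2/(\omega+y)$ is jointly convex, so $E_1$ is jointly concave. Hence the set $\{E_1\ge\tau\}=\{0\le y\le y_1(\omega)\}$ is convex, and $y_1$ is concave.

For $y_2$, put $C=x-\lambda-\tau+(1-k)(1-q)$, $K=\lambda(1-k)$ and $\beta=k(1-q)/q<1$. Partial fractions give
\[
q\,y_2=\Big(C+\frac{K\omega}{1+\omega}\Big)\frac{\omega}{\omega+\beta}
=C+K-\frac{K}{(1-\beta)(1+\omega)}-\Big(C-\frac{K\beta}{1-\beta}\Big)\frac{\beta}{\omega+\beta}.
\]
Since $K\le x(1-k)$ and $\beta/(1-\beta)\le(1-q)/x$, we have $K\beta/(1-\beta)\le(1-k)(1-q)\le C$. Both subtracted terms are thus convex in $\omega$.
\end{proof}

The bound depends on the probability that the price is in a range where the signal can matter. In rescaled units, define
\[
J=\{p\in(0,1):k(1-q)c<qa\text{ and }k(1-q)a<qc\},\qquad
m=(1-\pi)\int_Jf_H+\pi\int_Jf_L\le1.
\]

\begin{theorem}\label{t:binary}
In a two-type $(\bar f,\kappa)$-market, a binary signal of quality $q>\frac12$ has value
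\[
V\le4\pi(1-\pi)\,\bar f\Delta^2\int_{1/2}^{z(m)}N(p)\,dp,\qquad N(p)=\big(q(1-p)-(1-q)p\rho(p)\big)_+.
\]
\end{theorem}
\begin{proof}
Let $b_h$ and $b_\ell$ be optimal bids after the high and the low signal. If $b_h\le b_\ell$ then $G_H\le G_L$. An uninformed bid with survival function $G_L$ then does at least as well, and $V=0$. So assume $b_\ell<b_h$.

{\em Imitating the informed bidder.} Let $g:(0,1)\to[0,1]$ be nonincreasing. An uninformed advertiser can use the survival function that equals $1$ below $b_\ell$, equals $g$ between the two bids, and equals $0$ above $b_h$. Between the bids the informed advertiser has $G_H=q$ and $G_L=1-q$. Therefore
\[
V\le\int_0^1D_+\,dp,\qquad D=af_H(q-g)+cf_L(g-1+q).
\]
Fix $\lambda\in[0,x]$, set $\lambda_H=\lambda\pi(1-\pi)^2$ and $\lambda_L=\lambda\pi^2(1-\pi)$, and choose
\[
g(p)=\begin{cases}
1&\text{if }p<\pi,\ c/a\le k,\\
q-\lambda_H/a&\text{if }p<\pi,\ c/a>k,\\
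1-q+\lambda_L/c&\text{if }p\ge\pi,\ a/c>k,\\
0&\text{if }p\ge\pi,\ a/c\le k.
\end{cases}
\]
This function is nonincreasing on each side of $\pi$. It lies in $[q-\lambda(1-\pi),1]$ on the left and in $[0,1-q+\lambda\pi]$ on the right. Because $\lambda\le x$, it is nonincreasing throughout, with values in $[0,1]$.

{\em The loss at one price.} Let $p\ge\pi$ and put $e(r)=qa-\lambda_H-r\big((1-q)c+\lambda_L\big)$. We have
\[
D-\lambda_Hf_H-\lambda_Lf_L=f_H\big(a(q-g)-\lambda_H\big)+f_L\big(c(g-1+q)-\lambda_L\big).
\]
If $a/c>k$, the coefficient of $f_L$ vanishes and the right side equals $f_He(a/c)$. If $a/c\le k$, then $g=0$, and $f_L\ge kf_H$ shows that the right side is at most $f_He(k)$. If $p\notin J$, then $qa\le k(1-q)c$, so $g=0$ and $D\le f_H(qa-k(1-q)c)\le0$. In every case,
\begin{equation}\label{e:pointwise}
D_+\le(\lambda_Hf_H+\lambda_Lf_L)\mathbf 1_J+M\min\big(e(a/c),e(k)\big)_+,
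\end{equation}
where we used that $e$ is nonincreasing. Prices below $\pi$ are handled by the reflection that exchanges $H$ with $L$ and replaces $p,\pi,g$ by $1-p,1-\pi,1-g$.

{\em Removing the prior.} Substitute $\omega=\pi/(1-\pi)$ and $p=\pi+(1-\pi)y$. After division by $\pi(1-\pi)$, the quantities $a,c,\lambda_H,\lambda_L$ become
\[
1-y,\qquad1+\frac y\omega,\qquad\frac{\lambda}{1+\omega},\qquad\frac{\lambda\omega}{1+\omega}.
\]
It follows that $e(a/c)=\pi(1-\pi)E_1$ and $e(k)=\pi(1-\pi)E_2$, so
\begin{equation}\label{e:phi}
\int_\pi^1\min\big(e(a/c),e(k)\big)_+\,dp=\pi(1-\pi)^2\varphi(\omega).
\end{equation}
Integrating (\ref{e:pointwise}) and its reflection gives
\begin{equation}\label{e:dual}
\frac{V}{\pi(1-\pi)}\le\lambda m+M\big[(1-\pi)\varphi(\omega)+\pi\varphi(1/\omega)\big]\le\lambda m+M\varphi(1).
\end{equation}
The last step uses Lemma \ref{l:concave} and the identity $(1-\pi)\omega+\pi/\omega=1$.

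{\em Choosing $\lambda$.} Evaluating (\ref{e:phi}) at $\pi=\frac12$ yields
\[
\varphi(1)=\int_{1/2}^1\big(4N-\lambda(1+\rho)\big)_+\,dp.
\]
The continuous function $R=4N/(1+\rho)$ equals $4xp(1-p)$ while $\rho=(1-p)/p$. After that $\rho$ is constant and $N$ is nonincreasing. So $R$ is nonincreasing, from $R(\frac12)=x$ to $R(1)=0$. Take $\lambda=R(z(m))$. Then
\[
\lambda m+M\varphi(1)=4M\int_{1/2}^{z(m)}N\,dp+\lambda\Big(m-M\int_{1/2}^{z(m)}(1+\rho)\,dp\Big).
\]
The last term vanishes, because the bracket is zero if $z(m)<1$ and $\lambda=0$ if $z(m)=1$. Substituting in (\ref{e:dual}) and multiplying by $\Delta$ proves the theorem.
\end{proof}

To compare this with earlier work, note that for $r\in(0,1]$ the prices with $\max(a/c,c/a)<(1+r)/(1-r)$ form an interval $I_r$. With $\xi=2\pi-1$, its endpoints and length are
\begin{equation}\label{e:interval}
p_\pm=\frac{\pi(1\pm r)}{1\pm\xi r},\qquad|I_r|=\frac{r(1-\xi^2)}{1-\xi^2r^2}\le r.
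\end{equation}
When $\kappa=1$ we have $J=I_x$, whose endpoints are the advertiser's expected values after the two signals.

\begin{corollary}\label{c:ipv}
With two types, a binary signal and $\kappa=1$, let $m$ be the probability that the price falls between the two posterior expected values. Then
\[
V\le\Delta\,\pi(1-\pi)\,m\Big(2q-1-\frac{m}{2\bar f\Delta}\Big).
\]
\end{corollary}
\begin{proof}
Here $\rho=1$ and $N=(q-p)_+$. By (\ref{e:interval}), $m\le Mx$, so $z(m)=\frac12+\frac{m}{2M}\le q$. Now integrate.
\end{proof}

Theorem 3.2 of \cite{BHV} is this inequality without the term $-m/(2\bar f\Delta)$.

\subsection{General Types and Sources}\label{sec:general}

With many types, the advertiser's values and the price densities can vary in unrelated ways. The next two lemmas show that this does not raise the worst case. The first is a version of the standard decomposition of symmetric sources.

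\begin{lemma}\label{l:mixture}
For every quality curve $\delta$ there is a random variable $Q\in[\frac12,1]$ with finite support such that $\delta(\gamma)=E\big[(Q-\gamma(1-Q))_+\big]$ for all $\gamma\ge1$.
\end{lemma}
\begin{proof}
The curve is the maximum of the finitely many functions $W_t(A)-\gamma W_{t'}(A)$, where $A$ is a set of signals. It is convex, piecewise linear, nonincreasing and nonnegative. Thus $\delta(\gamma)=\delta(\infty)+\sum_j\mu_j(\gamma_j-\gamma)_+$ with $\mu_j>0$ and $\gamma_j>1$. Give weight $\delta(\infty)$ to $Q=1$ and weight $\mu_j(1+\gamma_j)$ to $Q=\gamma_j/(1+\gamma_j)$. This reproduces $\delta$.

Just to the right of $1$ we have $\delta(\gamma)=\alpha-\gamma\beta$ for some $\alpha=W_t(A)$ and $\beta=W_{t'}(A)$. The total weight assigned is $\alpha+\beta$. Using the complement of $A$ with the types exchanged gives $(1-\beta)-\gamma(1-\alpha)\le\alpha-\gamma\beta$ for some $\gamma>1$, so $\alpha+\beta\le1$. Put the remaining weight on $Q=\frac12$, which contributes nothing.
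\end{proof}

Let $W^*$ be the two-type source that draws $Q$ independently of the type, announces it, and emits a binary signal of quality $Q$. It is symmetric and has quality curve $\delta$.

\begin{lemma}\label{l:reduce}
For every $(\bar f,\kappa)$-market and source $W$, there is a two-type $(\bar f,\kappa)$-market with the same $\pi$ in which $W^*$ is worth at least as much as $W$ is in the original market.
\end{lemma}
\begin{proof}
Let $f_H=\sum_t\pi_tv_tf_t/\pi$ and $f_L=\sum_t\pi_t(1-v_t)f_t/(1-\pi)$. These are mixtures of the $f_t$, so they satisfy (\ref{e:market}). Since $v_t-p=v_t(1-p)-(1-v_t)p$, each uninformed bid earns the same payoff in both markets.

For $\gamma\ge0$ put $\tilde\delta(\gamma)=\sum_s(W^*_H(s)-\gamma W^*_L(s))_+$. We claim that
\begin{equation}\label{e:dominate}
\sum_s\big(W_t(s)-\gamma W_{t'}(s)\big)_+\le\tilde\delta(\gamma)\qquad\text{for all $t,t'$ and all }\gamma\ge0.
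\end{equation}
This is immediate for $\gamma\ge1$ and for $\gamma=0$. For $0<\gamma<1$ it follows from the symmetry of $W^*$ and the identity $\sum(P-\gamma P')_+=1-\gamma+\gamma\sum(P'-P/\gamma)_+$ for distributions $P,P'$.

For $\beta\in[0,1]$, define a $[0,1]$-valued function $\psi_\beta$ on the signals of $W^*$ by the Neyman--Pearson construction. Set it to $1$ where $W^*_L=0$, and then fill the other signals in a fixed order of decreasing $W_H^*/W_L^*$ until $E_L[\psi_\beta]=\beta$. These functions are pointwise nondecreasing in $\beta$. Each has a finite threshold $\gamma\ge0$ for which
\[
E_H[\psi_\beta]=\gamma\beta+\tilde\delta(\gamma).
\]

Take an optimal strategy for $W$, and let $G^-(p)=\min_tG_t(p)$ and $G^+(p)=E_H[\psi_{G^-(p)}]$. Applying (\ref{e:dominate}) at the threshold of $\psi_{G^-(p)}$ gives, for every $t$,
\[
G_t(p)\le\gamma G^-(p)+\tilde\delta(\gamma)=G^+(p).
\]
Hence $(v_t-p)G_t\le v_t(1-p)G^+-(1-v_t)pG^-$, and the payoff with $W$ is at most $\int_0^1(af_HG^+-cf_LG^-)\,dp$. An advertiser with $W^*$ earns exactly this amount by answering signal $s$ with the survival function $p\mapsto\psi_{G^-(p)}(s)$, which is nonincreasing because $G^-$ is.
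\end{proof}

For the lower bounds we use the following markets. Let $z\in(\frac12,1]$ and $\sigma:(\frac12,z)\to[1/\kappa,1]$. Assume that $M\int_{1/2}^z(1+\sigma)\le1$, and that $\Gamma(p)=p\sigma(p)/(1-p)$ is nondecreasing and at least $1$. The {\em mirror market} of $(z,\sigma)$ has two equally likely types, with
\[
f_H(p)=f_L(1-p)=M,\qquad f_L(p)=f_H(1-p)=M\sigma(p)\qquad(\tfrac12<p<z),
\]
and zero density elsewhere in $[0,1]$. The two densities have the same mass, which is at most $1$. We complete both with a common density above $1$. The result satisfies (\ref{e:market}).

\begin{lemma}\label{l:mirror}
In the mirror market of $(z,\sigma)$, a two-type source has value
\[
\frac{\bar f\Delta^2}{2}\int_{1/2}^z(1-p)\sum_s\Big[\big(W_H(s)-\Gamma(p)W_L(s)\big)_++\big(W_L(s)-\Gamma(p)W_H(s)\big)_+\Big]dp.
\]
\end{lemma}
\begin{proof}
Let $\frac12<p<z$. On signal $s$, winning at price $p$ adds $\frac M2(1-p)(W_H(s)-\Gamma(p)W_L(s))$ to the payoff integrand, and winning at price $1-p$ adds $-\frac M2(1-p)(W_L(s)-\Gamma(p)W_H(s))$. Since $\Gamma\ge1$ is nondecreasing, all prices with a positive contribution lie below all prices with a negative one. The optimal bid separates the two sets. Without data the same argument shows that $\frac12$ is optimal. The formula is the gain over bidding $\frac12$, summed over signals.
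\end{proof}

We can now state the main result. Define
\[
\boxed{\ \Phi(\delta)=\bar f\Delta^2\int_{1/2}^{z(1)}(1-p)\,\delta\big(\gamma(p)\big)\,dp.\ }
\]

\begin{theorem}\label{t:main}
Fix $v_L,v_H,\bar f$ and $\kappa$, and let $W$ be a source with quality curve $\delta$.
\begin{enumerate}
\item[(a)] In every $(\bar f,\kappa)$-market, $V\le4\pi(1-\pi)\,\Phi(\delta)\le\Phi(\delta)$.
\item[(b)] There is one two-type $(\bar f,\kappa)$-market in which every symmetric source attains its bound $\Phi$. Consequently $\Phi(\delta)$ is the maximum of $V$ over all $(\bar f,\kappa)$-markets and all sources with quality curve $\delta$.
\item[(c)] If $\kappa=\infty$, then $W$ itself attains $\Phi(\delta)$ in some market, whether or not it is symmetric.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma \ref{l:reduce} we may assume that there are two types and that the source is $W^*$. As $Q$ is announced and is independent of the type and the price, the value of $W^*$ is the expected value of a binary signal of quality $Q$. A signal of quality $\frac12$ is worth nothing. To the others we apply Theorem \ref{t:binary}, using $z(m)\le z(1)$ and $N(p)=(1-p)(Q-\gamma(p)(1-Q))_+$. Taking expectations and applying Lemma \ref{l:mixture} gives the bound.

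(b) Use the mirror market of $(z(1),\rho)$, in which $\Gamma(p)=\gamma(p)$. For a symmetric source the sum in Lemma \ref{l:mirror} equals $2\delta(\gamma(p))$. The second claim follows by taking the source $W^*$.

(c) We may assume $\delta(1)>0$. Let $H$ and $L$ be two types that attain $\delta(1)$, and use the same market, giving all other types prior zero. Now $\gamma(p)=1$, and the sum in Lemma \ref{l:mirror} is $\sum_s|W_H(s)-W_L(s)|=2\delta(1)$.
\end{proof}

In the extremal market, a higher price is better news about the user. As far as $\kappa$ permits, the good news exactly offsets the higher cost. The uninformed advertiser is then indifferent over a whole interval of bids, and even a weak signal moves her to one end of it. The closed forms below measure this effect.

\begin{corollary}\label{c:closed}
For a binary signal of quality $q$, with $x=2q-1$:
\begin{enumerate}
\item[(i)] If $\kappa=1$, then $\Phi=\bar f\Delta^2x^2/8$ when $\bar f\Delta x\le1$, and $\Phi=\Delta x/4-1/(8\bar f)$ otherwise.
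\item[(ii)] For every $\kappa$, with equality when $\bar f\Delta\le1$,
\[
\Phi\le\frac{\bar f\Delta^2x}{8}\Big(1-\frac{4(1-q)}{(1+\kappa)(\kappa q+1-q)}\Big).
\]
\end{enumerate}
For any source and $\kappa=\infty$, we have $\Phi=\frac18\bar f\Delta^2\delta(1)\big(1-(2-e^{1/(\bar f\Delta)})_+^2\big)$.
\end{corollary}
\begin{proof}
For (i), integrate $(q-p)_+$ from $\frac12$ to $z(1)=\min(1,\frac12+\frac1{2M})$. For (ii), $N$ equals $x(1-p)$ up to $p_1=\kappa/(1+\kappa)$ and then falls linearly to zero at $p_2=\kappa q/(\kappa q+1-q)$. So $\int_{1/2}^1N=x/8-x(1-p_1)(1-p_2)/2$, and $z(1)=1$ when $M\le1$. Finally, if $\kappa=\infty$ then $\gamma(p)=1$ and $1+\rho=1/p$, so $z(1)=\min(1,e^{1/M}/2)$.
\end{proof}

The expressions in (i) and (ii) also bound the value of any source, on any number of types, whose likelihood ratios are at most $q/(1-q)<\infty$. For such a source $\delta(q/(1-q))=0$, which forces $Q\le q$ in Lemma \ref{l:mixture}. Note also that whenever $\kappa>1$ we have $N=x(1-p)$ near $p=\frac12$. Thus for every fixed $\bar f$ the worst case is of order $x$ as $x\to0$, while (\ref{e:old}) is of order $x^2$.

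\subsection{Budgets}\label{sec:budget}

A tighter budget can make data more valuable in a given market \cite[Theorem 3.5]{BHV}. It cannot push the value past our bound.

\begin{theorem}
Suppose the advertiser may randomize her bid, her expected spending is limited to $B>0$, and (\ref{e:market}) holds on all of $[0,v_H]$. Then a source with quality curve $\delta$ is worth at most $4\pi(1-\pi)\Phi(\delta)$.
\end{theorem}
\begin{proof}
We use the original units. The pairs of payoff and spending that are attainable without data form a convex set containing $(0,0)$. By Lagrangian duality there is $\nu\ge0$ for which the constrained optimum without data equals
\[
\nu B+\max(\text{payoff}-\nu\cdot\text{spending}).
\]
With data, the corresponding expression is an upper bound on the constrained optimum. The quantity being maximized is $1+\nu$ times the payoff of an unconstrained advertiser with values $v_t/(1+\nu)$. She faces an $(\bar f,\kappa)$-market with the same $\pi$ and with range $\Delta/(1+\nu)$.

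Write $\Phi=\Delta\Psi(M)$, with $\delta$ and $\kappa$ fixed. By Theorem \ref{t:main}(a), the source is worth at most $4\pi(1-\pi)\Delta\Psi(M/(1+\nu))$. By Theorem \ref{t:main}(b), $\Psi(M)$ is a maximum over a class of rescaled markets that grows with $M$, so $\Psi$ is nondecreasing.
\end{proof}

\section{Buying Multiple Signals}\label{sec:many}

We now consider an advertiser who already owns some data, or who can choose how accurate a signal to buy.

\subsection{Marginal Value}

The value of one more signal need not decrease with the number already owned \cite[Observation 3]{BHV}. The factor $4\pi(1-\pi)$ in Theorem \ref{t:main} limits how far this can go.

\begin{corollary}
Suppose the advertiser owns a source with signal $Z$, and that $Z$, the signal of $W$ and the price are independent given the type. Let $\pi_Z$ be the value of $\pi$ under her posterior given $Z$. In an $(\bar f,\kappa)$-market, the marginal value of $W$ is at most $4E[\pi_Z(1-\pi_Z)]\,\Phi(\delta)$. If there are two types and $Z$ consists of conditionally independent binary signals of qualities $q_1,\dots,q_n$, then for every prior it is at most
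\[
\Phi(\delta)\prod_{i=1}^n2\sqrt{q_i(1-q_i)}.
\]
\end{corollary}
\begin{proof}
Conditioning on $Z$ changes only the prior, so the first claim follows from Theorem \ref{t:main}(a). The second follows from the usual Bhattacharyya estimate,
\[
4E[\pi_Z(1-\pi_Z)]\le2E\sqrt{\pi_Z(1-\pi_Z)}=2\sqrt{\pi(1-\pi)}\prod_i2\sqrt{q_i(1-q_i)}.
\]
\end{proof}

For signals of a common quality $q\in(\frac12,1)$, the rate of decay cannot be improved. Take $\pi=\frac12$ and a constant density $M\le1$ on $[0,1]$, so that the payoff at belief $\pi_Z$ is $M\pi_Z^2/2$. The marginal values of all signals after the $n$th add up to $\frac M2E[\pi_Z(1-\pi_Z)]$. For even $n$, the event that the first $n$ signals are tied contributes $\frac M8\binom{n}{n/2}(q(1-q))^{n/2}$, which has order $(2\sqrt{q(1-q)})^n/\sqrt n$.

\subsection{Price and Quality}

The premium for a more accurate signal cannot be bounded by subtracting two upper bounds, so it needs a separate argument.

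\begin{theorem}\label{t:upgrade}
Let $\frac12\le q_2<q_1\le1$. In every two-type $(\bar f,\kappa)$-market, the values of binary signals of these qualities satisfy
\[
V(q_1)-V(q_2)\le\bar f\Delta^2\,\frac{q_1-q_2}{2}\Big(q_2-\frac{1-q_1}{(\kappa q_1+1-q_1)(\kappa q_2+1-q_2)}\Big).
\]
If $\bar f\Delta\le1$, equality holds in some such market.
\end{theorem}
\begin{proof}
Put $d=q_1-q_2$, $\gamma_2=q_2/(1-q_2)$, $\theta=(1-q_1)/(1-q_2)$ and $u(p)=\max(a/c,c/a)$. As in Theorem \ref{t:binary}, we may assume that the optimal bids for quality $q_1$ satisfy $b_\ell<b_h$.

An advertiser with quality $q_2$ imitates these bids as follows. She always wins below $b_\ell$ and never above $b_h$. In between she uses the survival functions $g_h$ and $g_\ell$ after the high and low signal. For $p\ge\pi$ we set $g_\ell=0$, and we set $g_h=1$, $\theta$ or $0$ according as $u\le\gamma_2$, $\gamma_2<u\le\kappa\gamma_2$ or $u>\kappa\gamma_2$. For $p<\pi$ we set $g_h=1$, and $g_\ell=0$, $1-\theta$ or $1$ in the same three cases. Both functions are nonincreasing.

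At a price $p\ge\pi$ between the bids, her loss in the three cases is
\[
d(af_H+cf_L),\qquad\frac{d\,af_H}{1-q_2},\qquad q_1af_H-(1-q_1)cf_L.
\]
Prices below $\pi$ are symmetric. By (\ref{e:market}), the total loss is at most $M\int_0^1(a+c)\,w(u(p))\,dp$, where in the three cases
\[
w(u)=d,\qquad w(u)=\frac{d}{(1-q_2)(1+u)},\qquad w(u)=\frac{(q_1-(1-q_1)u/\kappa)_+}{1+u}.
\]
The function $w$ is continuous, nonnegative and nonincreasing. So each nonempty set $\{p:w(u(p))>\tau\}$ is an interval $I_r$, with $r$ independent of $\pi$. The affine function $a+c$ equals $(1-\xi^2)/(2(1\pm\xi r))$ at the endpoints (\ref{e:interval}). Hence
\[
\int_{I_r}(a+c)\,dp=\frac r2\Big(\frac{1-\xi^2}{1-\xi^2r^2}\Big)^2,
\]
which is largest at $\pi=\frac12$. Integrating over $\tau$ bounds the loss by $M\int_{1/2}^1w(p/(1-p))\,dp$.

Let $\hat p_i=\kappa q_i/(\kappa q_i+1-q_i)$. The last integrand equals $d$ on $[\frac12,q_2]$, equals $d(1-p)/(1-q_2)$ on $[q_2,\hat p_2]$, and then falls linearly to zero at $\hat p_1$. Its integral is
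\[
d\Big(q_2-\frac12\Big)+\frac{d}{2(1-q_2)}\Big[(1-q_2)^2-(1-\hat p_1)(1-\hat p_2)\Big],
\]
which simplifies to the stated bound.

If $M\le1$, take the mirror market with $z=1$ and $\sigma(p)=\max\big(1/\kappa,\min(1,\gamma_2(1-p)/p)\big)$. By Lemma \ref{l:mirror}, a signal of quality $q$ is worth $\bar f\Delta^2\int_{1/2}^1(q(1-p)-(1-q)p\sigma(p))_+\,dp$. On each of the three ranges, the integrands for $q_1$ and $q_2$ differ by exactly $w(p/(1-p))$.
\end{proof}

For $\kappa=1$ the bound is $\bar f\Delta^2\int_{q_2}^{q_1}\frac12(2q-1)\,dq$. Corollary 5.2 of \cite{BHV} has the larger factor $q$ in place of $\frac12$. For $\kappa=\infty$ the bound is $\bar f\Delta^2q_2(q_1-q_2)/2$.

\section{Conclusion}

We found the largest value that a source with a given quality curve can have in a second price auction, for every bound on the density and the correlation of the highest competing bid. Two refinements remain open. For finite $\kappa$, a particular asymmetric source may fall short of the worst case for its curve. And we have shown the premium in Theorem \ref{t:upgrade} to be exact only when $\bar f\Delta\le1$. It would also be useful to have corresponding bounds for first price auctions.

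\end{document}
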